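# Beyond Random Inputs: Black-Box Tests That Bound the Worst-Case Error of Floating-Point Reduction Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A floating-point kernel that passes a tolerance test may be far less accurate on inputs that were not tried. We show that suitably chosen tests bound the error on all inputs. The kernel adds $n$ terms along a fixed but unknown tree, with an unknown format and rounding mode at each node. We exclude overflow and underflow and use no probabilistic rounding model.

A random suite of $O(n\log^3 n)$ inputs, drawn without looking at the kernel, certifies its worst-case error up to a factor linear in the numbers of formats and of casts per path. This holds for tolerances between the unit roundoff of the inputs and order $1/(n\log n)$. For binary trees in one round-to-nearest format with unit roundoff $u$ and $nu\to0$, a kernel-independent suite exposes half of the worst-case error. Any larger fixed fraction requires exponentially many inputs.

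An adaptive search with polynomially many runs removes this factor of two for nearest-even and truncating arithmetic, including a tensor-core model. With $n=4096$, bf16 inputs and outputs, and casts that drop at least 13 bits, a measured error below $10^{-3}$ determines the worst case to within 6%, up to an arbitrarily small additive term. If kernels may also reuse values, subtract and scale by powers of two, exponentially many runs are necessary.

## 1 Introduction

Matrix products, normalization layers and softmax all contain long sums. A GPU kernel chooses the order of these sums and may carry different parts in different formats. Its tests usually run it on random tensors and compare the output with a reference.

Shi [1] derives acceptance regions for such tests from a precision plan and proves, under a rounding model, that correct kernels are rarely rejected. The converse is measured on mutants. A passing kernel has been shown accurate only on the inputs tried, and Shi's single-run limit says that an oracle accepting all legal outputs cannot detect a fault that the input fails to expose. The gap matters: Du et al. [2] report that 78.6% of their witnessed precision faults escape a standard benchmark check.

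Inputs that attain the worst-case error would close this gap. Known constructions are tailored to the summation order and rounding mode, as Demmel et al. [3] point out, and a black-box tester knows neither. We show that this knowledge is unnecessary. Our contributions, all for fixed reduction trees without overflow or underflow, are:

- *Oblivious certificates.* A suite of near-linear size bounds the error on all inputs, for any order and any mixture of formats and IEEE rounding modes. The loss is linear in the numbers of formats and casts. The inputs must be precise enough to probe the narrowest permitted format, whose unit roundoff must be small compared with $1/n$ (Theorem 5.1).
- *A sharp constant.* For binary trees in one round-to-nearest format with $nu$ small, oblivious suites expose half of the worst-case error, and subexponential suites cannot expose a larger fixed fraction (Theorem 5.2).
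- *Adaptive certificates.* A coordinate search nearly attains the worst case, even through bf16 inputs and outputs. It assumes nearest-even or truncating arithmetic and casts that drop several bits (Theorem 5.3).
- *Limits.* Oblivious suites need linearly many inputs. For general addition-and-subtraction programs, every tester needs exponentially many runs (Propositions 5.5 and 5.6).

Earlier work reconstructs accumulation orders and hardware features by probing [5–8], or searches for large errors without a guarantee [9, 10]. Our tests reconstruct nothing, and their guarantees hold for trees whose nodes behave differently from one another (Section 7).

## 2 Background and Motivation

### 2.1 Formats and Rounding

A binary format with $q\ge2$ significand bits has *spacing* $h=2^{1-q}$ on $[1,2]$ and unit roundoff $h/2$. The unit roundoff is $2^{-24}$ for fp32, $2^{-11}$ for fp16 and $2^{-8}$ for bf16. IEEE 754 has two nearest modes and three directed modes. We call rounding toward zero *truncation*.

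### 2.2 Three Ways a Test Misses the Worst Case

**Dense inputs dilute a fault.** Suppose one summand $x_i$ is cast to a format with unit roundoff $u'$. The cast changes it by at most $u'|x_i|$. On Gaussian data this is about $u'/n$ of $\|x\|_1$, whereas the worst case is about $u'$.

**Textbook inputs depend on the order.** Left-to-right summation of $(1,u,\dots,u)$ loses every small term and essentially attains the classical bound. A kernel that first adds consecutive pairs, then accumulates them, has worst-case error about $nu/2$. For even $n$, its error on this input is only $u$.

**The store hides the accumulator.** A bf16 output discards 16 bits of an fp32 sum. Accumulation errors are visible only near a rounding boundary of the output format.

## 3 Problem Formulation

### 3.1 Reduction Kernels

**Definition 3.1 (Reduction kernel).** A kernel $K$ is a rooted tree whose leaves are the summands $x_1,\dots,x_n$, where $n\ge2$, given in an input format. Each internal node has its own format and is one of the following.

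- An *addition* sums two or more children exactly and rounds once, in any IEEE mode.
- A *cast* rounds its only child to a strictly narrower format, in any IEEE mode.
- An *aligned addition* has $k\ge3$ children whose formats are no wider than its own. It truncates each operand to the last place, in its own format, of the operand of largest magnitude. It then adds exactly and truncates the sum.

Aligned additions are the tensor-core model used in [1], after Fasi et al. [5]. A kernel is *plain* if all its nodes are binary additions that round to nearest-even in the input format.

A node of spacing $h$ has *weight* $h/2$ if it rounds to nearest, $h$ if it uses a directed mode, and $(k-1)h$ if it is aligned. Let $W_i$ be the total weight on the path from leaf $i$ to the root, and let $W=\max_iW_i$.

### 3.2 Observed and Worst-Case Error

Write $v=\sum_jx_j$. For $x\ne0$ define

$$\mathrm{err}(K,x)=\frac{|K(x)-v|}{\|x\|_1},\qquad \varepsilon(K)=\sup_x\mathrm{err}(K,x).$$

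An input passes at tolerance $\tau$ if $\mathrm{err}(K,x)\le\tau$.

For an output stored in a narrow format $f$, we use the rounding-interval check of [1]. Let $\mathrm{fl}_f$ round to nearest-even in $f$. Define $\mathrm{err}_f(K,x)$ as the infimum of the $\tau\ge0$ for which

$$\mathrm{fl}_f(v-\tau\|x\|_1)\le K(x)\le \mathrm{fl}_f(v+\tau\|x\|_1),$$

and let $\varepsilon_f(K)$ be its supremum over $x$. This measure does not charge the kernel for a correct final store.

The following upper bound is classical [4, Ch. 4], apart from the aligned case.

**Lemma 3.2 (Path bound).** $|K(x)-v|\le(e^W-1)\|x\|_1$.

### 3.3 Assumptions

- **B1** *(Fixed tree.)* The tree, formats and modes are the same in every run. The tester does not know them.
- **B2** *(Range.)* Exponents are unbounded.
- **B3** *(Access.)* The tester chooses the summands, reads the output and computes $v$ exactly.

All probabilities are over the tester's choices, except where a lower bound draws a random kernel.

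An entry of a matrix product or convolution fits this setting when its products are exact or fused. The tester sets one operand to all ones. Our certificates bound $W$, so Lemma 3.2 then covers arbitrary operands, provided products entering an aligned addition fit its format.

## 4 The Tests

### 4.1 Overview

Every test places a value near 1 at one leaf $i$ and small nonnegative values elsewhere. The path from $i$ to the root, which we call the *spine*, then computes on fixed grids in $[1,2)$. Each spine addition receives the sum of an unknown set of small entries. The task is to put many of these unknown sums next to a jump of the rounding function at once. Throughout, $\ell=\log_2(4n)$ and $\delta\in(0,1)$ is the permitted failure probability.

### 4.2 Parity Inputs

Let $u$ be the unit roundoff of the input format. A *parity input* has $x_i=1$, and every other entry is independently $0$ or $u(1+\theta)$ with equal probability. Any nonempty set contains an odd number of nonzero entries with probability $1/2$. Its sum then lies just above a rounding midpoint.

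The *parity suite* draws $\lceil\log_2(1/\delta)\rceil$ such inputs for each $i$ and each power of two $\theta\in[2u,4nu]$.

### 4.3 Lattice Pairs

With mixed formats and modes, errors of opposite signs can cancel. We avoid this by measuring a jump between two nearby inputs. Fix a power of two $u$ that is at least the unit roundoff of the inputs. The *lattice suite* has two parts.

1. For each $i$, it checks the one-hot input $(1+2u)e_i$ at tolerance $u$.
2. For each $i$ and all powers of two $d,t$ with $u/(2n)\le t\le d/8$ and $d\le u$, it draws $\lceil16\ell\ln(1/\delta)\rceil$ pairs
$$x_i^\pm=1,\qquad x_j^\pm=a_j\pm t\quad(j\ne i),$$
where the $a_j$ are independent and uniform on $\{d,2d,\dots,4u\}$. Each input is checked separately at tolerance $\tau$.

The suite has $O(n\log^3n\,\log(2/\delta))$ inputs. They are representable whenever $8n+1\le1/u$.

### 4.4 Corner Search

Let $u_{\rm in}$ and $u_{\rm out}$ be the unit roundoffs of the input and output formats. Fix a power of two $t\le u_{\rm out}$. Let $D$ consist of $0$ and the input-format numbers in $[t,2]$. Call an input *absorbed* if the output is 1. For each leaf $i$, do the following.

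1. Choose a *filler* $i'\ne i$ uniformly. Start from $e_i+u_{\rm out}e_{i'}$, whose exact sum is a rounding boundary of the output.
2. Sweep through the coordinates $j\ne i'$. If raising $x_j$ to its successor in $D$ leaves the input absorbed, bisect upward to a value that is absorbed and whose successor is not.
3. Repeat until a sweep changes nothing.

Let $\hat\varepsilon$ be the largest $\mathrm{err}_f$ among the $n$ final inputs.

Without aligned additions the kernel is monotone, so the second sweep changes nothing. The search then uses at most $n^2(2+\lceil\log_2|D|\rceil)$ runs. Aligned additions need not be monotone [19]. In that case each sweep but the last raises a coordinate, so there are at most $n|D|+1$ sweeps per leaf.

## 5 Completeness, Tightness and the Limits of Testing

### 5.1 Completeness of an Oblivious Suite

Let $b$ be the largest number of casts on a path of $K$. Let $L$ be the number of distinct spacings in $[u/n,2u]$ used by its additions, aligned or not, or 1 if there are none. Always $L\le\ell$.

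**Theorem 5.1 (Oblivious certificate).** Assume B1–B3, $u\le\tau$ and $300\,nuL\le1$. If

$$\varepsilon(K)>18L\tau+(5b+3)u,$$

then $K$ fails the lattice suite with probability at least $1-\delta$. Every failure exhibits either an error above $\tau$ or a node with unit roundoff above $u$.

With $u=\tau$ this is an ordinary tolerance test, and it never rejects a kernel with $\varepsilon(K)\le\tau$. With $u=2^{-24}$ and accumulators restricted to fp32 and fp64, the hypothesis holds for $n\le55{,}000$.

The proof (Appendix A) bounds $K(x^+)-K(x^-)$ from below. The random $a_j$ make each spine addition see a uniformly distributed lattice point. Monotonicity makes every expected contribution to the gap nonnegative. Each addition of spacing $2d$ contributes exactly $d$, whatever its mode.

### 5.2 Tightness

**Theorem 5.2 (One half is optimal).** Assume B1–B3, and consider plain kernels with unit roundoff $u$.

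(a) If $nu\le1/16$, then for every such $K$, with probability at least $1-\delta$, some input of the parity suite has
$$\mathrm{err}(K,x)\ge(\tfrac12-6nu)\,\varepsilon(K).$$

(b) For every $\alpha>0$ there are $c>0$ and $n_0$ such that, if $n\ge n_0$ and $nu\le c$, some distribution on plain kernels satisfies
$$\Pr_K\big[\mathrm{err}(K,x)>(\tfrac12+\alpha)\,\varepsilon(K)\big]\le e^{-cn}$$
for every input $x\neq0$, of any signs and magnitudes.

By a union bound, an oblivious suite that exceeds the fraction $1/2+\alpha$ on every plain kernel, with probability $1/2$, needs at least $e^{cn}/2$ inputs.

### 5.3 Completeness of the Search

Call the store *proper* if the root is a cast or ordinary addition that rounds to nearest-even in the output format $f$. Put $\lambda=0$ in that case and $\lambda=u_{\rm out}$ otherwise.

**Theorem 5.3 (Adaptive certificate).** Assume B1–B3. Suppose that $K$ uses only nearest-even rounding and truncation, that every cast drops at least $g$ bits, that the root's format is no wider than $f$, and that $u_{\rm out}\le2^{-8}$. Put

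$$\eta=2u_{\rm in}+2u_{\rm out}+6\cdot2^{-g}+2/\sqrt n,\qquad \bar\varepsilon=\hat\varepsilon+nt+\lambda,$$

and assume $\eta\le1/2$. With probability at least $1-2/\sqrt n$, either $\bar\varepsilon>1/100$ or

$$\hat\varepsilon\le\varepsilon_f(K)\le\frac{\bar\varepsilon}{1-\eta-6\bar\varepsilon}.$$

On the same event, if $\eta\le1/8$ and $\hat\varepsilon+nt\le u_{\rm out}/2$, the store is proper.

For $n=4096$, bf16 inputs and outputs, and $g\ge13$, we have $\eta<0.048$. A measured $\hat\varepsilon+nt\le10^{-3}$ therefore gives $\varepsilon_f(K)\le1.06(\hat\varepsilon+nt)$.

The search ends where raising any searched entry changes the output. This forces almost all the weight of the spine to sit just below rounding thresholds, so the errors share one sign and are nearly maximal. The same argument reaches a reduction inside a nonlinear kernel.

**Corollary 5.4 (Hidden reductions).** Let $Z$ be a reduction kernel with nearest-even or truncating nodes, whose casts drop at least $g$ bits and do not act directly on leaves. Suppose the tester sees only $\Phi(Z(x))$, where $\Phi$ is monotone and $\Phi(2)\ne\Phi(1)$. Suppose each summand ranges over a finite subset of $[0,1]$ containing 0 and 1, in which the successor of $s$ is at most $(1+\gamma)s+t$.

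Start at $e_i$ and raise the other entries while the observation stays fixed, until none can be raised to its successor. The final input satisfies

$$(1+\gamma)\sum_{j\ne i}x_j+nt\ge(1-6\cdot2^{-g})\,e^{-W}W_i.$$

Taking the summands to be computed squares or exponentials, this applies to the statistics of RMSNorm and softmax, provided the code after the reduction is monotone. For small $W$ it yields two inputs with the same observed output, whose exact sums differ by nearly $W_i/(1+\gamma)$ or more.

### 5.4 Limits of Testing

**Proposition 5.5 (Suite size).** Let $C\ge1$, and let the input format have at least 3 bits. An oblivious suite that attains $\varepsilon(K)/C$ on every reduction kernel, with probability at least $1/2$, has at least $n/(8C)$ inputs.

**Proposition 5.6 (Cancellation).** Assume B2 and $n\ge4$. There are $2^{n-2}$ straight-line programs, each with $O(n)$ additions, subtractions and power-of-two scalings in one nearest-even format, such that:

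- each equals $\sum_jx_j$ in real arithmetic;
- each has $\varepsilon\ge1$;
- on any one input, at most one of them differs from left-to-right summation.

A tester making $q$ adaptive runs therefore distinguishes a random one of these programs from left-to-right summation with advantage at most $q\,2^{2-n}$. Some structural restriction is necessary, even when equivalence over the reals is known.

## 6 Discussion

**Choice of tolerance.** Parity inputs produce errors proportional to tree height on correct kernels. They should be checked against a deterministic bound, such as the fixed-input mode of [1]. A bound of order $\sqrt n\,u$ would reject deep correct trees.

**Scope.** The certificates cover reductions and do not certify elementwise code or math libraries. B1 excludes orders that vary between runs, as with atomic additions. Tensor cores with extra alignment bits differ from our model. The results are mathematical, and we report no GPU experiments.

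**Remaining gaps.** Theorem 5.1 needs precise inputs, whereas Theorem 5.3 needs adaptivity and more runs. We have not shown that the dependence on $L$ and $b$ is necessary.

## 7 Related Work

**Kernel test oracles.** Shi [1] gives the implementation class and rounding-interval check from which we start, and proves sensitivity to truncating stores. Du et al. [2] measure missed faults. Demmel et al. [3] design accuracy tests for the BLAS and construct worst-case examples for sequential nearest-even summation. Theorem 5.2 determines the price of not knowing the order in the single-format case.

**Probing implementations.** Fasi et al. [5] infer tensor-core features from designed inputs. FPRev [6] recovers accumulation orders, and later work builds bit-exact models of GPU kernels [7, 8]. Our search shares their use of absorbed small terms. An exact reconstruction, combined with Lemma 3.2, also yields a bound. We know of no earlier kernel-independent suite with a worst-case guarantee, or of an approximation guarantee for black-box search when formats and modes vary between nodes.

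**Roundoff analysis.** Searching for inputs with large error goes back at least to Miller [9]; see also [10]. Probabilistic analyses of summation [11–13] assume unbiased rounding errors and describe typical behavior.

**Testing theory and techniques.** Tests that establish correctness within a class of programs are studied in [20], and polynomial identity testing is the exact-arithmetic analogue [15]. Random subset parity comes from Freivalds [14], and uniformizing a quantizer's input comes from dither theory [16]. Our lower bound uses Erdős's inequality [17] in an argument akin to level-crossing estimates for random walks [21]. Proposition 5.6 adapts the absorption backdoors of [18].

## 8 Conclusion

Within the stated precision ranges, black-box tests can bound the error of a fixed reduction tree on every input. Kernel-independent suites do so up to a factor governed by the numbers of formats and casts. That factor is asymptotically two for plain kernels, and adaptive search brings it close to one. Extending such certificates to programs with cancellation will require structural information beyond real-arithmetic equivalence.

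## A Proofs

### Proof of Lemma 3.2

A node of weight $w$ with operands $z_c$ commits an error of at most $w\sum_c|z_c|$. This is standard for additions and casts.

For an aligned addition, let $2^a\le\max_c|z_c|<2^{a+1}$. The largest operand is unchanged, and each other operand loses less than $2^ah$. If the aligned sum has magnitude below $2^{a+1}$, it is representable and the claim follows. Otherwise $\sum_c|z_c|\ge2^{a+1}$, so the error is at most
$$\Big(\frac{k-1}2+1\Big)h\sum_c|z_c|\le(k-1)h\sum_c|z_c|.$$

Induction on the tree bounds the total error by $\sum_j|x_j|\big(\prod(1+w)-1\big)$, with each product taken along the path of $j$. Each product is at most $e^W$. ∎

### Stages

Fix a leaf $i$ and a nonnegative input with $1\le x_i<2$. Replace each aligned addition on the spine by $k-1$ successive truncating additions, one for each off-spine child. This preserves its weight.

Stage 0 consists of the casts directly above leaf $i$, if any. Stages $1,\dots,m$ each consist of one addition and the casts that follow it, so $m\le n-1$. For stage $k$, write:

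- $R_k$ for the composition of its roundings;
- $h_k$ for its last spacing and $w_k$ for its total weight;
- $I_k$ for the set of leaves entering it, which is nonempty for $k\ge1$;
- $S_k=\sum_{j\in I_k}x_j$, and $\hat S_k$ for the sum of the computed off-spine operands.

Since casts narrow the format, $w_k\le2h_k$. Define
$$y_0=R_0(x_i),\qquad y_k=R_k(y_{k-1}+\hat S_k).$$

We use three facts.

**(F1)** $R_k$ is nondecreasing. If it contains a rounding, it maps $[1,2]$ onto the multiples of $h_k$ there and fixes those multiples. It moves no point of $[1,2]$ by more than $w_k$.

**(F2)** $\hat S_k\ge0$, and $|\hat S_k-S_k|\le(e^W-1)S_k$ by Lemma 3.2.

**(F3)** If $K(x)$ or $y_m$ is below 2, they are equal and every $y_k$ lies in $[1,2)$.

For (F3), note that spine values never fall below 1 in either computation, and a value that reaches 2 stays at least 2. Until then, an aligned addition adds operands truncated to its spacing to a multiple of that spacing. Its replacement does the same, so the two agree or both reach 2.

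### Proof of Theorem 5.1

**One-hot inputs.** If every spacing on the path of $i$ is at most $2u$, then $(1+2u)e_i$ is summed exactly. Otherwise the output is a multiple of $4u$, and the error is at least $2u/(1+2u)>u$. This proves the last assertion.

We may now assume that all spacings are at most $2u$. Then $W\le4nu\le1/75$, so $e^W-1\le1.01W$. The hypothesis on $\varepsilon(K)$ gives
$$W>17L\tau+(4b+2)u.$$

**Choice of parameters.** Take $i$ with $W_i=W$. Let $N_h$ count the stages whose addition has spacing $h$. Choose $h\in[u/n,2u]$ to maximize $M=hN_h$.

Additions of spacing below $u/n$ have total weight at most $u$, and casts have total weight at most $2bu$. Hence $W\le LM+(2b+1)u$, which gives
$$M>17\tau,\qquad W\le2LM.$$

Put $d=h/2$, and let $t$ be the power of two with $M/(32n)<t\le M/(16n)$. Since $17u<M\le nh$, we have $u/(2n)\le t\le d/8$. The suite therefore draws pairs with these parameters.

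**Entering sums.** Let $A_k=\sum_{j\in I_k}a_j$. For the input $x^\pm$ we have $S_k=A_k\pm|I_k|t$. Moreover,
$$(e^W-1)(4u+t)\le1.01\cdot2LM\cdot\tfrac{33}8u\le\frac M{36n}<t.$$
By (F2), it follows that
$$\hat S_k^-<A_k<\hat S_k^+.\tag{1}$$

**Comparison sequences.** Let $R_k^+$ and $R_k^-$ be the right and left limits of $R_k$. Put $Y_0^\pm=1$ and

$$Y_k^\pm=\begin{cases}Y_{k-1}^\pm+A_k,&h_k\le d,\\ R_k^\pm(Y_{k-1}^\pm+A_k),&h_k\ge2d.\end{cases}$$

All these values are multiples of $d$. The arguments $Y_{k-1}^\pm+A_k$ exceed 1 and are at most $1+4nu+W<2$.

Induction using (1) and (F1) gives $y_k^-\le Y_k^-$ and $Y_k^+\le y_k^+$. Lemma 3.2 gives $K(x^\pm)<2$, so (F3) applies. Therefore
$$K(x^+)-K(x^-)\ge G:=Y_m^+-Y_m^-,\qquad G\le2W.$$

**Expected gap.** A stage with $h_k\le d$ leaves $Y^+-Y^-$ unchanged. Consider any other stage. On $[1,2]$ the function $R_k(z)-z$ has period $4u$, because $4u$ is an even multiple of every spacing involved.

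Given the entries of earlier stages, each of $Y_{k-1}^\pm+A_k$ is uniform on $d\mathbb Z$ modulo $4u$. The expected change of the gap at this stage is thus

$$\frac d{4u}\sum_{z\in\{1+d,\,1+2d,\dots,1+4u\}}\big(R_k^+(z)-R_k^-(z)\big).$$

This is nonnegative. If the stage's addition has spacing $2d$, all jumps of $R_k$ lie in $d\mathbb Z$, in every IEEE mode. The jumps over one period sum to $4u$, so the expected change is exactly $d$. Hence $\mathbb EG\ge dN_h=M/2$.

**Detection.** From $M/2\le M/4+2W\Pr[G\ge M/4]$ we obtain
$$\Pr[G\ge M/4]\ge\frac M{8W}\ge\frac1{16\ell}.$$

The exact sums of $x^+$ and $x^-$ differ by less than $2nt\le M/8$. When $G\ge M/4$, one of the two absolute errors is therefore at least $M/16>17\tau/16$. Since $\|x^\pm\|_1\le1+5nu<17/16$, that input fails. All repetitions miss with probability at most $\delta$. ∎

### Proof of Theorem 5.2(a)

Let $i$ be a deepest leaf, at depth $m$, so that $W=mu$. Take the power of two $\theta\in[2mu,4mu)$, and let $B_k$ count the nonzero entries in $I_k$. All spine values are below 2 by Lemma 3.2. If $B_k>0$, then
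$$\hat S_k\ge B_ku(1+\theta)(1-u)^m>B_ku.$$
Since $y_{k-1}$ is a multiple of $2u$, it follows that $y_k\ge y_{k-1}+2u\lceil B_k/2\rceil$. This also holds when $B_k=0$.

The parities of the $B_k$ are independent and uniform. With probability at least $1/2$, at least $m/2$ of them are odd. In that case
$$K(x)-v\ge mu/2-nu\theta\ge(\tfrac12-4nu)\,mu.$$
Now use $\|x\|_1\le1+2nu$ and $\varepsilon(K)\le mu(1+nu)$. Repetition reduces the failure probability to $\delta$. ∎

### Proof of Theorem 5.2(b)

Fix a large integer $J$. Choose $N$ with $(32J+44)/\sqrt N\le1/J$, and put $Q=J(N+J)$. Implied constants below depend only on $J$. Assume $nu\le1$ and that $n$ is large.

**The random tree.** Start the spine at leaf 1 and put the other leaves in a pool. Perform $E=\lfloor n/(2Q)\rfloor$ epochs. In each epoch:

1. Draw $N+J$ disjoint blocks uniformly from the pool. Their sizes are independent, with
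$$\pi_k=\Pr[\text{size}=k]=\frac2J\Big(1-\frac k{J+1}\Big),\qquad1\le k\le J.$$
2. Keep each of the first $N$ blocks by a fair coin, and set the others aside. Sum all kept entries, if there are any, and add the result to the spine.
3. Sum each of the last $J$ blocks and add these sums to the spine one at a time. Call these additions *ordinary*.

Finally, sum all unused and set-aside leaves pairwise and add the result to the spine.

Put 1 at the first leaf, $u$ at one leaf of each ordinary block, and zero elsewhere. Every $u$ is lost, so
$$\varepsilon(K)\ge EJu/(1+nu).\tag{2}$$

**Reduction to the spine.** Now fix any $x\ne0$. Let $P$ be the power of two with $P\le e^{nu}\|x\|_1<2P$, and put $h=2uP$. All values have magnitude below $2P$, and
$$u\|x\|_1\le h\le2ue^{nu}\|x\|_1.$$

Each leaf passes through $O(\log n)$ off-spine additions. These and the final addition contribute a total error of $O(u\|x\|_1\log n)$.

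Call an epoch *clean* if all its entries have magnitude at most $\|x\|_1/(8JQ^2)$. At most $8JQ^2$ epochs are not clean. In a clean epoch, Lemma 3.2 shows that each entering sum has error at most $h/(4J)$.

Consider an ordinary addition in a clean epoch. Write $y$ for the incoming spine value, $X$ and $\hat X$ for the exact and computed block sums, and $\xi$ for the rounding error. Let $\langle z\rangle$ be the distance from $z$ to $\mathbb Z$. There are three cases.

- If $|y|\ge P$, then $y\in h\mathbb Z$. All multiples of $h$ in $[-2P,2P]$ are representable, so $|\xi|\le h\langle X/h\rangle+h/(4J)$.
- If $|y|<P$ and $|y+\hat X|\le P$, then $|\xi|\le h/4$.
- Otherwise the addition is a *crossing*, and $|\xi|\le h/2$.

**The first case.** The Fejér kernel is nonnegative on the unit circle, so its harmonic extension is nonnegative on the disk. Equivalently,
$$\mathrm{Re}\sum_k\pi_kz^k\ge-1/J\qquad(|z|\le1).$$
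If the block were sampled with replacement, every Fourier coefficient of $X/h$ would have the form $\sum_k\pi_kz^k$. We also have
$$\langle z\rangle=\frac14-\frac2{\pi^2}\sum_{r\ge1\text{ odd}}\frac{\cos2\pi rz}{r^2},$$
where the coefficients $2/(\pi^2r^2)$ sum to $1/4$.

The pool always has at least $n/2-1$ leaves, so sampling without replacement changes expectations by $O(1/n)$. Given all earlier blocks and coins, which determine $y$, we conclude that
$$\mathbb E\langle X/h\rangle\le\frac14+\frac1{4J}+O(1/n).\tag{3}$$

**Crossings are rare.** At a crossing, $|\hat X|>P-|y|\ge h/2$. In a clean epoch this gives $|X|\ge h/4$.

Let $X_1,\dots,X_N$ be the exact sums of the first $N$ blocks, and let $T$ be the sum of those kept. The value $y$ is within $Jh$ of the sum of $T$, the epoch's initial spine value and the earlier ordinary block sums. Hence a clean crossing puts $T$ within
$$|X|+(J+1)h\le(4J+5)|X|$$
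of one of two points. These points are determined by the earlier epochs and the blocks, and do not depend on the coins.

Erdős's inequality [17] states that if $r$ numbers have magnitude at least $a>0$, a uniformly random subset sum lies in a given half-open interval of length $a$ with probability at most
$$2^{-r}\binom r{\lfloor r/2\rfloor}\le(r+1)^{-1/2}.$$
Let $r$ count the indices $s\le N$ with $|X_s|\ge|X|$. Given the blocks, a clean crossing has probability at most $(16J+22)(r+1)^{-1/2}$.

The variables $X_1,\dots,X_N,X$ are exchangeable, so $r$ stochastically dominates a uniform variable on $\{0,\dots,N\}$. Thus $\mathbb E(r+1)^{-1/2}\le2/\sqrt N$, and a clean crossing has probability at most $1/J$.

**Summing the epochs.** Give a clean epoch the score $\sum|\xi|/h$ over its spine additions, and give any other epoch score zero. Scores lie in $[0,(J+1)/2]$. By (3) and the crossing bound, each has conditional mean at most $J/4+3/2$ for large $n$.

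By the Azuma–Hoeffding inequality, the total score is at most $E(J/4+2)$, except with probability $\exp(-2E/(J+1)^2)$. Epochs that are not clean add $O(h)$ to the error. Outside the exceptional event,
$$\mathrm{err}(K,x)\le e^{nu}\Big(\frac12+\frac4J+o(1)\Big)EJu,$$
uniformly in $x$. Compare this with (2), taking $J$ large, then $n_0$ large and $c$ small. ∎

### Proof of Theorem 5.3

If the store is proper, let $Z$ be $K$ with the root's rounding removed. A root addition then becomes exact, with weight zero. Otherwise let $Z=K$. In both cases $K=\mathrm{fl}_f\circ Z$. Weights and stages now refer to $Z$. Lemma 3.2 and the monotonicity of $\mathrm{fl}_f$ give $\varepsilon_f(K)\le e^W-1$.

The initial input is absorbed, because each rounding either fixes $1+u_{\rm out}$ or sends it to 1. An entry equal to 2 is never absorbed. The bisections are therefore well defined.

**Thresholds.** For a stage without casts, put $\beta_k=w_k$. For a stage with casts, let $\beta_k$ be the weight of its last rounding minus $2^{-g}h_k$. If $y\in[1,2)$ is a multiple of $h_k$, then
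$$z<y+\beta_k\ \Longrightarrow\ R_k(z)\le y.\tag{4}$$
For an exact stage, (4) holds for every $y$. For a single rounding it is immediate. For a stage with casts, $y+\beta_k$ is representable in all its earlier formats, and the last rounding sends it to $y$.

Those earlier roundings have total weight at most $2^{1-g}h_k$, while $w_k\ge h_k/2$. Hence
$$(1-6\cdot2^{-g})\,w_k\le\beta_k\le w_k.$$

**The final input.** Let $x$ be the final input for leaf $i$, and put $\mu=v-1-u_{\rm out}\ge0$. Since $K(x)=1$, fact (F3) applies to $Z$. If the store is not proper, then $y_m=1$. If it is proper, then $y_m\le1+u_{\rm out}$, and we redefine $y_m=1+u_{\rm out}$. This value is admissible in (4) and is stored as 1. In both cases $y_m-1=u_{\rm out}-\lambda$.

Suppose $I_k$ contains a leaf $j\ne i'$. Raising $x_j$ to its successor changes only $\hat S_k$ among the entering sums. By (F2) its new value is at most $e^W(S_k+2u_{\rm in}x_j+t)$.

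If the new argument of $R_k$ were below $y_k+\beta_k$, then (4), (F1) and (F3) would leave the output at 1. The search ended, so this is impossible. Therefore
$$y_k-y_{k-1}+\beta_k\le e^W(S_k+2u_{\rm in}x_j+t).\tag{5}$$
This step does not require the off-spine subtrees to be monotone.

For stage 0 we have $y_0+\beta_0\le x_i$. This is an equality if there are no casts. Otherwise $y_0+\beta_0$ is an input-format number that rounds to $y_0$, so the successor of $x_i$ must exceed it.

**The filler.** At most one stage has $I_k=\{i'\}$. If $k<m$, then (F1) and (F2) give
$$y_k-y_{k-1}+\beta_k\le e^WS_k+2w_k.$$

Fix an initial segment of stages $0,\dots,s$, of total weight $W'$. Call the filler *bad* if it enters alone at stage $m$, or alone at a stage of the segment whose weight exceeds $W'/\sqrt n$. The filler is bad with probability at most $(\sqrt n+1)/(n-1)\le2/\sqrt n$.

Put $\rho=1-6\cdot2^{-g}-2/\sqrt n$. If the filler is not bad, summing the stage inequalities gives
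$$y_s-1+\rho W'\le e^W\big(u_{\rm out}+(1+2u_{\rm in})\mu+nt\big).\tag{6}$$
The exponent $W$ can be replaced by any bound on the path weights of the subtrees entering this segment.

**The observed error.** Passing the interval check at $x$ requires $v-\tau v\le1+u_{\rm out}$. Thus $\hat\varepsilon\ge\mu/(1+u_{\rm out}+\mu)$. Assume $\bar\varepsilon\le1/100$. Then
$$A:=(1+2u_{\rm in})\mu+nt+\lambda\le\frac{\bar\varepsilon}{1-2u_{\rm in}-u_{\rm out}-\bar\varepsilon}<0.021.\tag{7}$$

**Large weight.** Suppose $W>1/16$. Choose a lowest node reached by a leaf path of weight above $1/16$. Take that leaf as $i$, and end the segment at the last stage containing the node. Every entering subtree has path weight at most $1/16$.

Since $y_s\ge1$ and $\rho\ge1/2$, inequalities (6) and (7) give
$$1/32\le e^{1/16}(2^{-8}+0.021)<0.027,$$
a contradiction. So in this case $\bar\varepsilon>1/100$, unless the filler for this one leaf is bad.

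**Small weight.** Suppose $W\le1/16$. Take $i$ with $W_i=W$ and use all stages. If its filler is not bad, (6) gives
$$A\ge e^{-W}(u_{\rm out}+\rho W)-u_{\rm out}\ge(\rho-W-u_{\rm out})W.$$
Together with (7), this yields
$$\bar\varepsilon\ge(1-\eta-\bar\varepsilon-W)\,W.$$
In particular $W\le2.5\,\bar\varepsilon$. Since $\varepsilon_f(K)\le W/(1-W)$, we obtain
$$\bar\varepsilon\ge(1-\eta-6\bar\varepsilon)\,\varepsilon_f(K).$$
The bound $\hat\varepsilon\le\varepsilon_f(K)$ holds by definition.

Finally, suppose the store is not proper. Then the root alone has weight at least $2u_{\rm out}$. If $\hat\varepsilon+nt\le u_{\rm out}/2$, then $\bar\varepsilon\le1.5u_{\rm out}<1/100$. For $\eta\le1/8$, the bounds above give
$$\bar\varepsilon\ge(1-\eta-6\bar\varepsilon)\,2u_{\rm out}>1.6u_{\rm out},$$
a contradiction. ∎

### Proof of Corollary 5.4

At the final input $\Phi(Z)=\Phi(1)$, so $Z<2$ and every entry other than $x_i$ is below 1. Because $\Phi$ is monotone, any value between 1 and $Z$ gives the same observation. The argument for (5) therefore applies at every stage, with $\gamma$ in place of $2u_{\rm in}$. Sum these inequalities and use $y_0=1\le y_m$. ∎

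### Proof of Proposition 5.5

Let $K_i$ cast leaf $i$ to nearest in a narrower format with unit roundoff $u'$. It then sums everything in one nearest addition with unit roundoff $u_0\le u'/(8C)$.

The input $(1+u')e_i$ shows that $\varepsilon(K_i)\ge u'/2$. For every $x$,
$$\mathrm{err}(K_i,x)\le u'|x_i|/\|x\|_1+2u_0.$$
Attaining $\varepsilon(K_i)/C$ thus requires $|x_i|\ge\|x\|_1/(4C)$. One input can do this for at most $4C$ indices, while the expected number of indices served by the suite must be at least $n/2$. ∎

### Proof of Proposition 5.6

Let the unit roundoff be $u=2^{-p}$, and put $H=2^{n+p+2}$. For signs $\sigma_3,\dots,\sigma_n$, define the following program, in which every operation is rounded.

1. Set $r\leftarrow((x_1+x_2)-x_2)-x_1$.
2. For $j=3,\dots,n$, set $z\leftarrow H(x_j-\sigma_jx_1)$ and then $r\leftarrow(r+z)-z$.
3. Return the left-to-right sum plus $Hr$.

In real arithmetic $r=0$. In floating point, the computed $(r+z)-z$ has magnitude at most $2|r|$, because $z$ is a candidate when rounding $r+z$. Hence $|r|\le2^n|x_1|$ throughout. If $x_1=0$, then $r$ is always zero.

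Suppose $x_1\ne0$ and $\sigma_jx_1x_j\le0$ for some $j$. Then $|z|\ge H|x_1|$, so $|r|<u|z|/2$ and $r$ is absorbed. It becomes zero and stays zero. On a given input, at most one sign vector can therefore change the output.

For a given sign vector, take $x_1=u/4$, $x_2=1$ and $x_j=\sigma_jx_1$ for $j\ge3$. Every $z$ vanishes, $r=-u/4$, and the left-to-right sum is 1. The output is the rounding of $1-2^n$, which is at most $-2^{n-1}$. Since $\|x\|_1\le n$, the error is at least $(2^{n-1}-n)/n\ge1$. ∎
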